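# A short proof of efficient estimation for nonlinear functionals of a Poisson intensity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short self-contained proof of Khasminskii's theorem on asymptotically efficient estimation of a functional of a Poisson intensity. The intensity ranges over a bounded Hölder class of smoothness $\beta$, and the functional has a bounded $\gamma$-Hölder derivative in $L_2$, with $\gamma>1/(2\beta)$. The losses are symmetric, monotone, continuous at zero and polynomially bounded. Both the upper and the lower bound are derived from the exponential formula for the Poisson process. For losses growing faster than quadratically, the original estimate can have infinite risk. Clipping its summands repairs this without further conditions on the functional.

## 1. Introduction

The best asymptotic accuracy with which a differentiable functional of an unknown density can be estimated was found by Levit [11]. Hasminskii and Ibragimov [5] attained it in two steps: estimate the unknown function, then correct the plug-in value by means of the derivative of the functional. The white noise model was treated in [7, 12]. Recent Banach space versions of the method appear in [9], which assumes moment bounds for a base estimate, and in [3], where the observations themselves belong to the space.

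Khasminskii [8] applied the method to Poisson observations with intensity $nS$. His main result (Theorems 3.2 and 3.4 there) concerns $S$ of smoothness $\beta$ and a functional $\Phi$ with a bounded $\gamma$-Hölder derivative, $\gamma>1/(2\beta)$. It asserts that the two-step estimate is asymptotically normal with variance $\sigma^2(S)/n$, where

$$\sigma^2(S)=\int_0^T\Phi'(S,t)^2S(t)\,dt,$$

and is uniformly asymptotically efficient for losses with a polynomial majorant. The proof uses the central limit theorem and three results from [10]: a risk bound for kernel estimates, a moment inequality for Poisson integrals, and the parametric minimax bound.

We keep the construction of [8] and replace these four tools by a single identity, Lemma 2.1. The exponential formula behind it is used in [8] at imaginary arguments. If the summands of the Poisson integral are clipped, the formula applies at real arguments too, with bounds that depend only on the $L_2$-norm of the integrand. It then gives the limit law, all moments and the risk of the kernel estimate at once, and no separate estimate of the clipping bias is needed. Obtaining exponential moments from a variance in this way is an idea of Catoni [2].

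The statement in [8] needs one correction. Under its hypotheses, the estimate proposed there can have an infinite fourth moment (Remark 1 in Section 4). We prove the full assertion for the clipped estimate. For the original estimate we prove asymptotic normality and efficiency for losses of at most quadratic growth, and for faster growth when $\Phi'$ is correspondingly integrable. We also make explicit two conditions that cannot be omitted: a common bound on the intensities, and continuity of the loss at zero where $\sigma$ vanishes (Remark 2).

## 2. Statement of the problem and preliminaries

As in [8], there are two observation schemes on $[0,T]$.

**Model 1.** Independent Poisson processes $X_1,\dots,X_n$ with intensity $S$ are observed. Put $X=X_1+\dots+X_n$.

**Model 2.** One Poisson process $X$ with intensity $S/\varepsilon$ is observed. Put $n=1/\varepsilon$.

In both models $X$ has intensity $nS$, and $n\to\infty$. Integrals without limits are over $[0,T]$, and $\|\cdot\|$ is the norm of $L_2=L_2[0,T]$. The variable $\xi$ is standard normal, with density $\varphi$.

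Let $\beta=k+\alpha$, with an integer $k\ge0$ and $0<\alpha\le1$, and let $L,M>0$. The intensity belongs to

$$\Sigma=\{S:\ 0\le S\le M,\ \ |S^{(k)}(t)-S^{(k)}(s)|\le L|t-s|^\alpha\}.$$

By Taylor's formula the derivatives of order at most $k$ are uniformly bounded on $\Sigma$. By the Arzelà–Ascoli theorem, $\Sigma$ is compact in the uniform norm.

The functional $\Phi:L_2\to\mathbb R$ is Fréchet differentiable and, for some $\gamma>0$,

$$\|\Phi'(f)\|\le C_0,\qquad \|\Phi'(f_1)-\Phi'(f_2)\|\le C_0\|f_1-f_2\|^\gamma. \tag{1}$$

Thus $\sigma$ is continuous on $\Sigma$, and the mean value theorem gives

$$\Big|\Phi(S)-\Phi(f)-\int\Phi'(f)(S-f)\,dt\Big|\le C_0\|S-f\|^{1+\gamma}. \tag{2}$$

Let $W$ be the class of even losses $l$ that are nondecreasing on $[0,\infty)$ and have $l(0)=0$. Let $W_p$ consist of those $l\in W$ that are continuous at zero and satisfy $l(x)\le C(1+|x|^p)$ for some $C$.

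Given their number, the points of $X$ are i.i.d. with density proportional to $S$. Summing over this Poisson number gives the exponential formula

$$E\exp\int u\,dX=\exp\Big(n\int(e^u-1)S\,dt\Big) \tag{3}$$

for any measurable complex $u$ whose real part is bounded above.

We begin with linear functionals. Put $\psi(x)=\max(-1,\min(x,1))$ and, for $g\in L_2$,

$$Z_n(g)=\int\psi\big(g/\sqrt n\big)\,dX-\sqrt n\int gS\,dt .$$

If $|g|\le\sqrt n$, this is the usual normalized error $n^{-1/2}\int g\,(dX-nS\,dt)$. For $z\in\mathbb C$ put

$$q_z(x)=\frac{e^{z\psi(x)}-1-zx}{x^2},\qquad q_z(0)=\frac{z^2}2 .$$

The function $q_z$ is continuous and vanishes at infinity, so it is bounded.

**Lemma 2.1.** *For $S\in\Sigma$, $g\in L_2$ and $z\in\mathbb C$,*

$$E e^{zZ_n(g)}=\exp\int q_z\big(g/\sqrt n\big)\,g^2S\,dt. \tag{4}$$

*Consequently, let $g_n$ be random elements of $L_2$, independent of $X$, with $\|g_n\|\le B$. Then:*

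(i) *for each $p>0$, $E|Z_n(g_n)|^p$ is bounded by a constant depending only on $p,B,M$;*

(ii) *if $S=S_n\to S_0$ uniformly and $\|g_n-g\|\to0$ in probability for a nonrandom $g$, then $Z_n(g_n)$ converges in law to $\mathcal N(0,\int g^2S_0\,dt)$.*

*Proof.* Formula (4) is (3) with $u=z\psi(g/\sqrt n)$. Conditioning on $g_n$ and taking $z=\pm1$ gives (i).

For (ii), first let $g_n$ be nonrandom. Then $g_n^2S_n\to g^2S_0$ in $L_1$, while $q_z(g_n/\sqrt n)\to z^2/2$ boundedly and in measure. So (4) tends to $\exp(\frac{z^2}{2}\int g^2S_0\,dt)$. For random $g_n$, it follows that the conditional characteristic function converges in probability to this limit. It is bounded by 1, so its expectation converges too. □

Random integrands are taken in a jointly measurable version. The choice does not matter, because $X$ almost surely avoids any given null set.

The next theorem identifies the efficient risk. Its proof is Hájek's averaging argument [4] (see also [6]), which (4) allows us to carry out directly. Write $O_\rho(S_0)=\{S\in\Sigma:\sup|S-S_0|<\rho\}$.

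**Theorem 2.2.** *Assume (1). In both models, for $S_0\in\Sigma$, $\rho>0$ and $l\in W$,*

$$\liminf_{n\to\infty}\ \inf_{\Phi_n}\ \sup_{S\in O_\rho(S_0)}E_S\,l\big(\sqrt n(\Phi_n-\Phi(S))\big)\ge El(\sigma(S_0)\xi), \tag{5}$$

*where the infimum is over all estimates, possibly randomized.*

*Proof.* We may assume $\sigma(S_0)>0$. For small $\eta>0$ put $S_*=(1-\eta)S_0$. Choose a polynomial $v$ with $\int v^2S_*\,dt=1$, so close to $\Phi'(S_*)/\sigma(S_*)$ in $L_2$ that $b=\int\Phi'(S_*)vS_*\,dt$ tends to $\sigma(S_0)$ as $\eta\to0$. Fix $\eta$ and $A,D>0$, and consider

$$S^\theta=S_*e^{\theta v/\sqrt n},\qquad |\theta|\le A+D.$$

All limits in $n$ below are uniform in $\theta$. The exponential factor tends to 1 in $C^{k+1}$, so by Leibniz's rule $S^\theta\in O_\rho(S_0)$ for large $n$. By (2), $\sqrt n(\Phi(S^\theta)-\Phi(S_*))\to b\theta$. Hence for large $n$ the loss at $S^\theta$ is at least $l_\eta(U-b\theta)$, where

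$$U=\sqrt n(\Phi_n-\Phi(S_*)),\qquad l_\eta(x)=l\big((|x|-\eta)_+\big).$$

Let $Z=Z_n(v)$, computed with $S=S_*$. For large $n$ no clipping occurs. By (3), applied in Model 1 to each $X_i$, reweighting by $e^{\theta Z}/E_{S_*}e^{\theta Z}$ changes the intensity $S_*$ into $S^\theta$. By (4) this likelihood ratio equals $(1+o(1))\varphi(\theta-Z)/\varphi(Z)$, with a nonrandom $o(1)$.

Bound the maximal risk below by its average over $\theta$, and retain only $|Z|\le A$ and $\theta=Z+u$ with $|u|\le D$. This gives the lower bound

$$\frac{1+o(1)}{2(A+D)}\,E_{S_*}\bigg[\frac{\mathbf 1\{|Z|\le A\}}{\varphi(Z)}\int_{-D}^{D}l_\eta(U-bZ-bu)\,\varphi(u)\,du\bigg].$$

The inner integral is at least $I=\int_{-D}^Dl_\eta(bu)\varphi(u)\,du$. Indeed, the sublevel sets of $l_\eta$ are centered intervals, and shifting such an interval cannot increase its mass under the even unimodal weight $\varphi\mathbf 1_{[-D,D]}$. (This is the one-dimensional case of Anderson's inequality [1].)

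By Lemma 2.1(ii), $E_{S_*}[\mathbf 1\{|Z|\le A\}/\varphi(Z)]\to2A$. So the left side of (5) is at least $AI/(A+D)$. Let $A\to\infty$, then $D\to\infty$, then $\eta\to0$. Since $l$ has at most countably many discontinuities, Fatou's lemma gives (5). □

## 3. Asymptotically efficient estimates

In each model we split $X$ into independent Poisson processes $X'$ and $X''$, with intensities $mS$ and $NS$, where $m+N=n$ and

$$m/n\to0,\qquad \sqrt n\;m^{-\beta(1+\gamma)/(2\beta+1)}\to0. \tag{6}$$

Such a choice is possible when $\gamma>1/(2\beta)$. For $m\sim n^a$, condition (6) means $(1+1/(2\beta))/(1+\gamma)<a<1$, which is the range used in [8].

### 3.1. Estimation of the intensity function

Let $K_h$ be measurable kernels on $[0,T]^2$ such that, for small $h$ and all polynomials $P$ of degree at most $k$,

$$|K_h(t,s)|\le\frac ch\,\mathbf 1\{|t-s|\le ch\},\qquad \int K_h(t,s)P(s)\,ds=P(t). \tag{7}$$

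The one-sided kernels of [8], taken bounded, satisfy (7). For an example, let $w$ vanish outside $[0,1]$ and equal there the polynomial of degree at most $k$ with $\int_0^1wP=P(0)$ for all such $P$. Take $K_h(t,s)=h^{-1}w(\pm(s-t)/h)$, with the plus sign exactly when $t<T/2$.

Define

$$\widehat S(t)=\frac1m\int K_h(t,s)\,X'(ds),\qquad h=m^{-1/(2\beta+1)}.$$

**Lemma 3.1.** *For every $p>0$ and all large $m$, $\ \sup_{S\in\Sigma}E\|\widehat S-S\|^p\le C_ph^{\beta p}$.*

*Proof.* The function $g_t=\sqrt h\,K_h(t,\cdot)/c$ satisfies $\|g_t\|^2\le2c$ and $|g_t|\le h^{-1/2}\le\sqrt m$, so it is not clipped. Let $P_t$ be the Taylor polynomial of $S$ of degree $k$ at $t$. Since $(mh)^{-1/2}=h^\beta$,

$$\widehat S(t)-S(t)=ch^\beta Z_m(g_t)+\int K_h(t,s)\big(S(s)-P_t(s)\big)\,ds,$$

where $Z_m$ is built from $X'$. The last term is $O(h^\beta)$, because $|S(s)-P_t(s)|\le L|s-t|^\beta$. Lemma 2.1(i) therefore gives $E|\widehat S(t)-S(t)|^p\le Ch^{\beta p}$ uniformly in $t$ and $S$. It suffices to treat $p\ge2$, and then $\|f\|^p\le T^{p/2-1}\int|f|^p\,dt$ finishes the proof. □

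### 3.2. Functional estimation for Model 1

Take an integer $m$, and put $X'=X_1+\dots+X_m$, $X''=X-X'$ and $\widehat g=\Phi'(\widehat S)$. The estimate of [8] and its clipped form are

$$\Phi_n^0=\Phi(\widehat S)-\int\widehat g\,\widehat S\,dt+\frac1N\int\widehat g\,dX'',$$

$$\Phi_n=\Phi(\widehat S)-\int\widehat g\,\widehat S\,dt+\frac1{\sqrt N}\int\psi\big(\widehat g/\sqrt N\big)\,dX''.$$

**Theorem 3.2.** *Assume (1) with $\gamma>1/(2\beta)$, and let (6) and (7) hold.*

(a) *For every bounded continuous $l$, and for every $l\in W_p$ with any $p>0$,*

$$\sup_{S\in\Sigma}\Big|E_S\,l\big(\sqrt n(\Phi_n-\Phi(S))\big)-El(\sigma(S)\xi)\Big|\to0. \tag{8}$$

(b) *The same holds for $\Phi_n^0$ if $l$ is bounded and continuous or $l\in W_2$. It also holds for $l\in W_p$, with $p$ an even integer, provided $\sup_f\int|\Phi'(f)|^p\,dt<\infty$.*

For bounded continuous $l$, (8) is uniform asymptotic normality. For $l\in W_p$ it gives asymptotic efficiency: since $S\mapsto El(\sigma(S)\xi)$ is continuous, the maximal risk over $O_\rho(S_0)$ tends to the bound (5) as $n\to\infty$ and then $\rho\to0$.

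*Proof.* (a) By compactness it suffices to prove (8) along sequences $S=S_n\in\Sigma$ converging uniformly to some $S_0\in\Sigma$. With $Z_N$ built from $X''$, we have the identity

$$\sqrt N(\Phi_n-\Phi(S))=Z_N(\widehat g)+\sqrt N R,\qquad R=\Phi(\widehat S)+\int\widehat g\,(S-\widehat S)\,dt-\Phi(S). \tag{9}$$

By (2), Lemma 3.1 and (6), for every $p>0$,

$$E|\sqrt NR|^p\le C\big(\sqrt n\,h^{\beta(1+\gamma)}\big)^p\to0.$$

The function $\widehat g$ is independent of $X''$. By (1) and Lemma 3.1, $\|\widehat g\|\le C_0$ and $\|\widehat g-\Phi'(S_0)\|\to0$ in probability. So Lemma 2.1 applies to $Z_N(\widehat g)$. Since $N/n\to1$, the error $\zeta_n=\sqrt n(\Phi_n-\Phi(S))$ converges in law to $\sigma(S_0)\xi$ and has bounded moments of every order.

The function $l$ is almost surely continuous at $\sigma(S_0)\xi$, whether or not $\sigma(S_0)=0$. Hence $El(\zeta_n)\to El(\sigma(S_0)\xi)$. By dominated convergence $El(\sigma(S_n)\xi)$ has the same limit, which proves (8).

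(b) Replace $\psi(x)$ by $x$. For imaginary $z$, formula (4) remains true and $|q_z|\le|z|^2/2$. So Lemma 2.1(ii), the identity (9) and the convergence in law of $\zeta_n$ are unchanged.

It remains to check that $\zeta_n^p$ is uniformly integrable under the stated condition, which for $p=2$ is part of (1). Differentiate the logarithm of (4) at zero along the imaginary axis. Given $X'$, the variable $Z_N(\widehat g)$ has mean zero and cumulants

$$\kappa_j=N^{1-j/2}\int\widehat g^{\,j}S\,dt,\qquad 2\le j\le p.$$

These are bounded, $\kappa_2\to\sigma^2(S_0)$ in probability, and $\kappa_j\to0$ for $j>2$. The conditional $p$-th moment is a fixed polynomial in them. With (9) this gives $E\zeta_n^p\to E(\sigma(S_0)\xi)^p$, which together with convergence in law implies uniform integrability. □

### 3.3. Functional estimation for Model 2

Following [8], assign each point of $X$ independently to $X'$ with probability $r=m/n$, and otherwise to $X''$. Define $\widehat S$, $\Phi_n^0$ and $\Phi_n$ as above. For $r=\varepsilon^\delta$, the estimate $\Phi_n^0$ is the one in Theorem 3.4 of [8].

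**Theorem 3.3.** *Under the assumptions of Theorem 3.2, both of its assertions hold in Model 2, with $n=1/\varepsilon$.*

*Proof.* For bounded real $u,v$, condition on $X$ and apply (3):

$$\begin{aligned}
E\exp\Big(\int u\,dX'+\int v\,dX''\Big)&=E\exp\int\log\big(re^u+(1-r)e^v\big)\,dX\\
&=\exp\Big(m\int(e^u-1)S\,dt\Big)\exp\Big(N\int(e^v-1)S\,dt\Big).
\end{aligned}$$

Thus $X'$ and $X''$ are independent Poisson processes with intensities $mS$ and $NS$. The proof of Theorem 3.2 used nothing else about them. □

## 4. Concluding remarks

**1.** The original estimate does not satisfy part (a) in general. The functional $\Phi(S)=\int t^{-1/4}S(t)\,dt$ satisfies (1) for every $\gamma$, and for it $\Phi_n^0=N^{-1}\int t^{-1/4}X''(dt)$. The summands are positive, so whenever $S(0)>0$,

$$E(\Phi_n^0)^4\ge N^{-3}\int t^{-1}S(t)\,dt=\infty .$$

The quartic risk is therefore infinite for every $n$. The last display in the proof of Theorem 3.2 of [8] tacitly uses higher integrability of $\Phi'$, which (1) does not provide.

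Clipping changes the estimate only on a rare event. The probability that $\Phi_n\ne\Phi_n^0$ is at most $M\,E\int\widehat g^{\,2}\mathbf 1\{|\widehat g|>\sqrt N\}\,dt$, and this tends to zero along every sequence considered in the proof, hence uniformly on $\Sigma$.

**2.** The bound $M$ is needed for uniformity. For $\Phi(S)=\int S\,dt$, the normalized quadratic risk of $\Phi_n^0$ exceeds $\sigma^2(S)$ by $(m/N)\int S\,dt$, which is unbounded without it.

Continuity of $l$ at zero is used only when $\sigma(S_0)=0$. Without it, the same proof gives (8) on each set $\{S\in\Sigma:\sigma(S)\ge\sigma_0\}$ with $\sigma_0>0$. It cannot be dropped altogether. If $\sigma$ vanishes at $S_0$ but not identically near $S_0$, then for $l(x)=\mathbf 1\{x\ne0\}$ Theorem 2.2, applied at nearby points, gives local minimax risk 1, whereas $El(\sigma(S_0)\xi)=0$.

**3.** The choice $m=[n/\log n]$ satisfies (6) for every $\gamma>1/(2\beta)$, so the estimate can be constructed without knowing $\gamma$.
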